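# BCM learning at a constant rate: selectivity can fail for the original threshold and takes polynomial time for the mean-square threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bienenstock–Cooper–Munro (BCM) rule is a classical model of unsupervised learning in which a neuron becomes selective to one input pattern. Its authors established this for two patterns and for nearly orthogonal ones, and left the general linearly independent case open. We show that the answer depends on the threshold. For the original threshold, a power of the mean response, there are positively correlated patterns for which every selective state is unstable. For the mean-square threshold of Intrator and Cooper, the stochastic rule with a constant learning rate converges exponentially fast to a selective state after polynomially many steps, with high probability and under a mild condition on the initialisation. It also avoids its exponentially many strict saddle points almost surely from every non-stationary initialisation, although the noise vanishes at each of them.

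## 1 Introduction

The BCM rule [1] strengthens the active synapses of a neuron when its response exceeds a threshold and weakens them otherwise. The threshold grows superlinearly with the average response, so that input patterns compete. In the basic model, the neuron receives random draws from $d$ linearly independent patterns. It is *selective* if it responds to exactly one of them.

Bienenstock, Cooper and Munro established convergence to a selective state for two patterns with nonnegative overlap and for nearly orthogonal patterns [1, Theorems 1–3]. They left the general case unsolved. Their simulations suggested that the selective states remain stable in a broad range of environments with nonnegative overlaps. We ask whether the rule becomes selective in all such environments, and how many samples this takes.

Our starting point is the analysis of spike-timing-dependent plasticity by Dexheimer, Gaudlitz and Schmidt-Hieber [2]. They write a Hebbian rule as noisy gradient descent whose noise variance is controlled by the remaining error. The accumulated noise is then a martingale of small total variance, and a constant learning rate gives linear convergence. Up to scaling, their loss is the BCM objective of Intrator and Cooper [3] for orthonormal, equiprobable patterns. We show that BCM noise has the same self-bounding property for arbitrary independent patterns. This creates a new difficulty, because BCM noise also vanishes at the unstable fixed points. Most of our work goes into these points.

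The paper makes three contributions.

1. **A negative answer for the original threshold.** We construct equiprobable unit patterns with positive overlaps for which all selective states are unstable, both for the averaged and for the stochastic rule. We also prove that they are all stable in circular environments with nonnegative overlaps.
2. **Polynomial time for the mean-square threshold.** The stochastic rule finds a selective state in polynomially many steps and then converges linearly. It needs no projection, added noise or decay of the learning rate.
3. **Saddle avoidance from every initialisation.** We prove almost sure avoidance without a genericity assumption on the patterns or the initial weights.

### Related literature

Intrator and Cooper [3] introduced the mean-square threshold, for which the averaged rule is a gradient flow, and identified its stable points. Castellani et al. [4] extended this analysis to networks. Lawlor and Zucker [5] relate BCM to tensor decomposition and obtain asymptotic convergence by stochastic approximation with decreasing learning rates. Udeigwe et al. [6] show that a lagging threshold can cause oscillations and chaos. We know of no earlier global finite-time guarantee for stochastic BCM learning, and of no counterexample for the original threshold without lag.

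Linear convergence under self-bounding noise goes back at least to [7], and the martingale argument of [2] refines that of [8]. Classical results on saddle avoidance and escape [8, 9, 10] require noise that does not vanish at the saddle. Without noise, gradient descent can take exponential time [11].

For randomised coordinate descent, whose noise also vanishes, Chen, Li and Lu [12] prove avoidance using random step sizes and a nondegeneracy condition. Chen, Li and Li [13] treat a fixed step size and almost every initialisation. Qiu et al. [14] develop a pathwise invariant-manifold theory that dispenses with noise excitation. These results are asymptotic. Our proofs borrow the comparison of two coupled trajectories from Jin et al. [15] and the use of indefinite Lyapunov functions from Chetaev's instability theorem [16].

### 1.1 Notation

**Linear algebra.** We write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $\mathbb I$ for the identity matrix. The indicator vector of $S\subseteq[d]$ is $\mathbf 1_S$.

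**Probability.** Conditional expectation given the first $k$ inputs is $\mathbb E_k$. For a process $U$, we abbreviate $\Delta U=U(k+1)-U(k)$.

### 1.2 BCM learning rules

An *environment* consists of $d\ge2$ linearly independent patterns $x_1,\dots,x_d\in\mathbb R^d$ with $\|x_i\|\le1$, and positive probabilities $p_1,\dots,p_d$. A larger ambient dimension changes nothing, since updates lie in the span of the patterns. Let $X$ have rows $x_i^\top$, and set

$$G=XX^\top,\qquad P=\operatorname{diag}(p_1,\dots,p_d),\qquad \mu=p_{\min}\lambda_{\min}(G).$$

The entries of $G$ are the *overlaps*. A weight vector $w$ has responses $y=Xw$. Given independent indices $I(k)$ with law $p$ and a learning rate $\alpha>0$, the weights follow

$$w(k+1)=T_{I(k)}w(k),\qquad T_iw=w+\alpha\,\varphi_i(w)\,x_i. \tag{1}$$

The averaged rule is $\dot w=\sum_ip_i\varphi_i(w)x_i$. As in the analyses of [1, 3], the threshold is computed from an exact average over the environment.

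**Mean-threshold rules [1].** Here $\varphi_i(w)=\phi(y_i,\bar y)$ with $\bar y=\sum_lp_ly_l$, and the threshold is $\bar y^{\,q}$ for some $q>1$. For every $v>0$, we assume that $\phi$ is $C^2$ near $(0,v)$ and $(v^q,v)$, with

$$\phi(0,v)=\phi(v^q,v)=0,\qquad \partial_1\phi(0,v)<0,\qquad \rho(v):=\frac{\partial_1\phi(v^q,v)}{|\partial_1\phi(0,v)|}\ge\rho_0>0.$$

The standard example is $\phi(u,v)=u(u-v^2)$.

**The mean-square rule [3].** Here

$$\varphi_i(w)=y_i(y_i-\theta),\qquad \theta=\sum_lp_ly_l^2. \tag{2}$$

A *fixed point* is a common zero of the $\varphi_i$. The *selective state* $w_i^*$ is the fixed point at which $y_i$ is positive and equal to the threshold, and all other responses vanish.

## 2 The mean-square rule as noisy gradient descent

For the rule (2), we have $\mathbb E_k\Delta w=-\alpha\nabla L(w(k))$, where

$$L(w)=-\frac13\sum_ip_iy_i^3+\frac14\Big(\sum_ip_iy_i^2\Big)^2 .$$

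The next lemma adds quantitative bounds to the classification of critical points in [3]. Write $p(S)=\sum_{i\in S}p_i$.

**Lemma 2.1.** *The critical points of $L$ are the fixed points. They are $0$ and $w_S=X^{-1}\mathbf 1_S/p(S)$ for nonempty $S\subseteq[d]$. All eigenvalues of $\nabla^2L(w_S)$ have modulus at least $\mu$, and exactly $|S|-1$ are negative. If $u$ is a unit eigenvector with negative eigenvalue, then $(x_j^\top u)^2\ge\mu$ for some $j\in S$.*

Thus there are $d$ selective minima, $2^d-d-1$ strict saddles and the silent state $0$.

### 2.1 Linear convergence after polynomially many steps

**Theorem 2.2.** *There is an absolute constant $a$ with the following property. Consider the mean-square rule in any environment, let $\varepsilon\in(0,1)$, and assume*

$$B\ge\max\{1/\mu,\|w(0)\|\},\quad L(w(0))\le-\frac1B,\quad \|\nabla L(w(0))\|\ge\frac1B,\quad 0<\alpha\le\Big(\frac\varepsilon B\Big)^a .$$

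*With probability at least $1-\varepsilon$, there is an $i\in[d]$ such that*

$$\|w(k)-w_i^*\|\le\exp\Big(-\frac{\alpha\mu}2(k-k_0)\Big)\quad\text{for all }k\ge k_0:=\Big(\frac B\varepsilon\Big)^a\,\frac{\log(1/\alpha)}\alpha .$$

**Remark 2.3.** The assumptions cover a neuron with weak nonnegative initial responses. If $y(0)\ge0$ and $0<\theta(0)\le1/2$, Jensen's inequality gives $L\le-\theta^{3/2}/7$ and $-w^\top\nabla L\ge\theta^{3/2}/4$ at time $0$. Since $\mu\|w\|^2\le\theta$, one can take $B=7/(\mu\,\theta(0)^{3/2})$. For $\alpha=(\varepsilon/B)^a$, accuracy $\delta$ is reached after $\operatorname{poly}(B/\varepsilon)\log(2/\delta)$ samples.

Asymptotically, no failure probability is needed, even though the learning rate stays fixed.

**Theorem 2.4.** *For every environment and every $B>0$, there is an $\alpha_0>0$ such that the following holds for the mean-square rule. Let $\alpha\le\alpha_0$ and $\|w(0)\|\le B$, and suppose that $w(0)$ is not a fixed point.*

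*(a) Almost surely, either $w(k)\to0$, or $\|w(k)-w_i^*\|=O(e^{-\alpha\mu k/2})$ for some $i$.*

*(b) If all overlaps are nonnegative and some initial response is positive, the second alternative holds almost surely.*

The condition on the initial responses cannot be dropped. For $X=\mathbb I$, nonpositive responses remain nonpositive.

The proofs are in Appendices A.1–A.3 and follow these steps.

1. The noise variance is bounded by a multiple of $\|\nabla L\|^2$. As in [2], the accumulated noise therefore has variance $O(\alpha)$ over the infinite horizon.
2. The threshold is strictly convex along each update direction. At distance $\delta$ from a saddle, a suitable sequence of at most three inputs therefore produces a step of size at least of order $\alpha^3\delta^2$ with an unstable component.
3. Two trajectories that differ by this step and receive the same later inputs separate exponentially. One of them escapes, which leads to polynomial escape times.
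4. This argument degrades as $\delta\to0$. For almost sure avoidance, we measure only the noise that can reach the unstable directions and show that its logarithm has positive drift at every scale.

## 3 The original threshold

Mean-threshold rules are not gradient methods in general. At a selective state, their threshold depends to first order on the $d-1$ vanishing responses, whereas the mean-square threshold does not. This feedback can destabilise all selective states at once.

**Theorem 3.1.** *For every mean-threshold rule, there is an environment of equiprobable, linearly independent unit patterns with strictly positive overlaps such that:*

*(a) Every selective state is linearly unstable for the averaged rule.*

*(b) There is an $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $w(0)$ and all $i$,*

$$\mathbb P\big(w(k)\to w_i^*\text{ and }w(k)\ne w_i^*\text{ for all }k\big)=0 .$$

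*For $\phi(u,v)=u(u-v^2)$, any $\alpha\le\alpha_0$ and Lebesgue-almost every $w(0)$, convergence to a selective state thus has probability zero.*

The stability observed in [1] does hold under a symmetry condition. Call an environment *balanced* if its patterns are equiprobable and $G$ has nonnegative entries and constant row sums. This includes circular environments with nonnegative overlaps, for which $G$ is circulant.

**Theorem 3.2.** *For every mean-threshold rule in a balanced environment, all selective states are linearly stable. There are $C,c,\alpha_0>0$ such that, for $\alpha\le\alpha_0$,*

$$\mathbb P\big(\|w(k)-w_i^*\|\le Ce^{-c\alpha k}\text{ for all }k\big)\ge1-C\|w(0)-w_i^*\|^2 .$$

Both theorems are proved in Appendix A.4.

## 4 Discussion and limitations

**Exact thresholds and independent patterns.** Both assumptions serve to make the noise vanish at the equilibria. With a running-average threshold or more patterns than dimensions, exact convergence at a constant rate cannot be expected in general.

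**Constants.** We have not optimised the exponent in Theorem 2.2 or the number of patterns in Theorem 3.1. We do not claim a polynomial bound on $1/\alpha_0$ in Theorem 2.4.

**Global behaviour of the original rule.** Theorem 3.2 is local, and global convergence in balanced environments remains open. Theorem 3.1 excludes convergence to selective states but does not identify the long-run behaviour.

## A Technical appendix

The symbols $C,c$ denote positive constants that may change from line to line. They do not depend on $\alpha$, $\varepsilon$, $\delta$ or the current state. We always take $\alpha$ below a sufficiently small constant. A *word* is a finite sequence of indices, acting through the maps $T_i$.

For the mean-square rule we take $B\ge\max\{1/\mu,\|w(0)\|\}$, so that $2\le d\le1/p_{\min}\le B$. For this rule, all constants $C$ and $1/c$ are at most $B^{O(1)}$ with absolute exponents, except in Proposition A.6. This includes the constants that restrict $\alpha$ and the radius $r$ below.

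### A.1 The loss landscape and the accumulated noise

*Proof of Lemma 2.1.* Since $\nabla L=-X^\top P\varphi$, a point is critical exactly when $y_i\in\{0,\theta\}$ for all $i$. If $y$ has support $S\neq\emptyset$, then $\theta=\theta^2p(S)$, so $\theta=1/p(S)\ge1$.

Let $n=\sqrt\theta P^{1/2}\mathbf 1_S$, a unit vector. Differentiation gives

$$\nabla^2L(w_S)=\theta X^\top P^{1/2}UP^{1/2}X,\qquad U=\mathbb I-2\operatorname{diag}(\mathbf 1_S)+2nn^\top .$$

The matrix $U$ is symmetric and orthogonal, and its eigenvalue $-1$ has multiplicity $|S|-1$. The eigenvalue claims follow from Sylvester's law and $\sigma_{\min}(P^{1/2}X)^2\ge\mu$. Finally, $-U\preceq\operatorname{diag}(\mathbf 1_S)$ gives

$$\mu\le-u^\top\nabla^2L(w_S)u\le\sum_{i\in S}\theta p_i(x_i^\top u)^2,$$

and the weights $\theta p_i$, $i\in S$, sum to one. ∎

**Lemma A.1.** *Consider the mean-square rule. Let $D=\sum_i\varphi_i^2$, let $W=\{\|w\|\le2B\}$, and let $\mathrm{Fix}$ be the set of fixed points.*

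*(a) Each $T_i$ maps $W$ injectively into itself, and $\mathrm{Fix}\subset W$.*

*(b) $\sum_k\mathbb E\,D(w(k))\le C/\alpha$.*

*(c) $\mathbb P\big(\sup_kL(w(k))>L(w(0))+t\big)\le C\alpha/t^2$ for $t>0$.*

*(d) $\operatorname{dist}(w,\mathrm{Fix})\le CD(w)^{1/8}$ on $W$.*

*Proof.* (a) Suppose $y_i>\theta$. As $\theta\ge p_iy_i^2$, we get $\theta<y_i<B$. Then $\mu\|w\|^2\le\theta$ gives $\|w\|<B$, and so $\|T_iw\|\le B+\alpha B^2\le2B$. If instead $y_i\le\theta$, then

$$\|T_iw\|^2-\|w\|^2=-\alpha y_i^2(\theta-y_i)\big(2-\alpha\|x_i\|^2(\theta-y_i)\big)\le0 .$$

On $W$, the map $T_i-\mathrm{id}$ is $C\alpha$-Lipschitz, which gives injectivity. Fixed points satisfy $\mu\|w\|^2\le\theta\le B$ and hence lie in $W$.

(b) We have $\|\nabla L\|^2\ge\mu^2D$ and $\|\Delta w\|^2\le\alpha^2D$. Taylor's theorem gives

$$\mathbb E_k\Delta L\le-\alpha\mu^2D+C\alpha^2D\le-c\alpha D .$$

Sum over $k$ and use $|L|\le C$ on $W$.

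(c) Since $|\Delta L|^2\le C\alpha^2D$, part (b) bounds the total variance of the martingale part of $L(w(k))$ by $C\alpha$. Its predictable part is nonincreasing, so Doob's inequality gives the claim.

(d) Put $\eta=D^{1/4}$ and $S=\{i:|y_i|>\eta\}$. For $i\in S$, we have $|y_i-\theta|\le\eta$. Substituting in the definition of $\theta$ gives $\theta\,|1-\theta p(S)|\le C\eta$. If $S$ is empty or $\theta\le\sqrt\eta$, then $\|w\|\le C\sqrt\eta$. Otherwise $|\theta-1/p(S)|\le C\sqrt\eta$, and so $\|w-w_S\|\le C\sqrt\eta$. ∎

### A.2 Dynamics near a fixed point

This subsection applies to both types of rule. Let $w^*$ be a fixed point near which the $\varphi_i$ are $C^2$, and set

$$z=w-w^*,\qquad A=\sum_ip_ix_i\nabla\varphi_i(w^*)^\top .$$

Assume that $A$ is *hyperbolic*, meaning that it has no eigenvalue on the imaginary axis. Let $\Pi_+$ and $\Pi_-$ be its spectral projections for the right and left half-planes. By Lyapunov's theorem, we can choose an inner product in which their ranges are orthogonal and

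$$\pm\langle Az,z\rangle\ge\mu_*\|z\|^2\quad\text{on the range of }\Pi_\pm$$

for some $\mu_*>0$. We use this norm throughout the subsection. For the mean-square rule at $w_S$, Lemma 2.1 allows the Euclidean norm and $\mu_*=\mu$.

Let $r>0$ be a sufficiently small constant. Consider two trajectories $w,w'$ driven by the same indices, and let $v=w'-w$. While both are within distance $2r$ of $w^*$,

$$\|\Delta v\|\le C\alpha\|v\|,\qquad \|\mathbb E_k\Delta v-\alpha Av\|\le C\alpha\max\{\|z\|,\|z'\|\}\,\|v\| . \tag{3}$$

Because $w^*$ is itself a trajectory, (3) also holds for $v=z$.

**Lemma A.2.** *If $\Pi_+=0$, then*

$$\mathbb P\big(\|z(k)\|\le re^{-\alpha\mu_*k/2}\text{ for all }k\big)\ge1-\|z(0)\|^2/r^2 .$$

*Proof.* For $\|z(k)\|\le r$, (3) gives

$$\mathbb E_k\|z(k+1)\|^2\le\big(1-2\alpha\mu_*+C\alpha(r+\alpha)\big)\|z(k)\|^2\le e^{-\alpha\mu_*}\|z(k)\|^2 .$$

Thus $e^{\alpha\mu_*k}\|z(k)\|^2$, stopped when it first exceeds $r^2$, is a nonnegative supermartingale. The maximal inequality gives the claim. ∎

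At unstable points, we use the self-bounding property through the following concentration bound.

**Lemma A.3.** *Let $0<a\le1\le b$ and $\alpha\le1/(4b)$. Put $\ell=\lceil1/(4b\alpha)\rceil$ and $\gamma=a/(16b)$. Suppose that adapted processes $J$ and $N\ge0$ satisfy, before a stopping time $\tau$,*

$$\mathbb E_k\Delta J\ge a\alpha N(k),\qquad |\Delta J|\le b\alpha N(k),\qquad |\Delta N|\le b\alpha N(k). \tag{4}$$

*Then $N(0)/2\le N(k)\le2N(0)$ for $k\le\ell\wedge\tau$, and*

$$\mathbb P\big(\tau\ge\ell,\ J(\ell)<J(0)+\gamma N(0)\big)\le\exp\big(-\gamma^2/(16b\alpha)\big).$$

*Proof.* We have $1/4\le\ell b\alpha\le1/2$, which gives the bounds on $N$. On $\{\tau\ge\ell\}$, the drifts of $J$ sum to at least $\ell a\alpha N(0)/2\ge2\gamma N(0)$. The stopped martingale increments are at most $4b\alpha N(0)$ in modulus. Azuma's inequality finishes the proof. ∎

We apply this lemma conditionally to consecutive *blocks* of $\ell$ steps. A block is *good* if $J$ increases by at least $\gamma$ times the value of $N$ at its start.

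For a fixed $\kappa\in(0,1]$, define

$$K(v)=\|\Pi_+v\|^2-\frac\kappa2\|\Pi_-v\|^2 .$$

By (3), $\mathbb E_k\Delta K(v)\ge\alpha(\kappa\mu_*-C(r+\alpha))\|v\|^2$. For $r$ and $\alpha$ small in terms of $\kappa$, the pair $(K(v),\|v\|^2)$ therefore satisfies (4). As $K(v)\le\|v\|^2$, each good block multiplies a positive value of $K(v)$ by at least $1+\gamma$. Moreover,

$$K(x_i)\ge\frac\kappa2\|x_i\|^2\quad\text{whenever}\quad\|\Pi_+x_i\|^2\ge\kappa\|x_i\|^2 . \tag{5}$$

For the rest of the subsection, we assume the following curvature condition.

**(C)** There are an index $j$ with $\Pi_+x_j\ne0$ and a $C^2$ function $g$ such that, near $w^*$, we have $|\varphi_j|\ge c|g|$ and $x_i^\top\nabla^2g\,x_i\le-c$ for all $i$.

Condition (C) holds at every strict saddle of the mean-square rule. Take $j$ from Lemma 2.1 and $g=y_j-\theta$. Then $y_j\ge1/2$ for $\|z\|\le1/2$, and $x_i^\top\nabla^2g\,x_i=-2\sum_lp_lG_{li}^2\le-2\mu^2$. In this case (5) applies to $x_j$ with $\kappa=\mu$.

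**Lemma A.4.** *From any $w$ with $\|z\|\le r$, some word of length at most two leads to a point at which $|\varphi_j|\ge c\alpha^2\|z\|^2$.*

*Proof.* We may assume $z\neq0$. Since $\sum_ip_i\varphi_ix_i=Az+O(\|z\|^2)$ and $\|Az\|\ge\mu_*\|z\|$, some $i$ satisfies $|\varphi_i(w)|\ge c\|z\|$. Also, $|\varphi_i(T_iw)-\varphi_i(w)|\le C\alpha|\varphi_i(w)|$.

Thus $w$, $T_iw$ and $T_i^2w$ lie on the line $w+tx_i$, at parameters separated by at least $c\alpha\|z\|$. By (C), the second divided difference of $t\mapsto g(w+tx_i)$ at these parameters has modulus at least $c$. One of the three values of $|g|$ is therefore at least $c\alpha^2\|z\|^2$. ∎

**Proposition A.5.** *Let $\tau=\inf\{k:\|z(k)\|>r\}$. If $\alpha^4\le\|z(0)\|\le r$ and the integer $s\geq1$ satisfies $4^s\le1/\alpha$, then*

$$\mathbb P\big(\tau>C4^s\alpha^{-1}\log(1/\alpha)\big)\le(2/3)^s .$$

*Proof.* Choose $\kappa$ so that (5) applies to $x_j$. Fix $\delta\in[e^{-1/\alpha^2},\alpha^4]$ and set

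$$\sigma=\inf\{k:\|z(k)\|\le\delta^3\},\qquad m=\lceil C\log(1/\delta)\rceil .$$

Let $E(w)$ be the event $\{\tau>\sigma\wedge m\ell\}$ for the trajectory started at $w$, and let $h(w)$ be its probability.

*Step 1: two trajectories.* Suppose $K(w'-w)\ge c\alpha^6\delta^4$. We claim that

$$h(w)+h(w')\le6/5 . \tag{6}$$

Drive both trajectories with the same indices. Modify each by moving it to $w^*$ at the end of the first block in which it visits the ball of radius $\delta^3$. By Lemma A.3, such a move has length at most $2\delta^3$. On $E(w)\cap E(w')$, both modified trajectories remain in the ball of radius $r$ for $m$ blocks.

Consider a block that starts with difference $v$, where $K(v)\ge c\alpha^6\delta^4$. The moves at its end change the difference by at most

$$4\delta^3\le4\alpha^4\delta^2\le C\alpha\|v\| .$$

They therefore change $K$ by at most $C\alpha\|v\|^2\le\gamma\|v\|^2/2$. A good block thus multiplies $K$ by at least $1+\gamma/2$, even after the moves.

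If the constant in $m$ is large enough, $m$ good blocks would give $K>4r^2$, which is impossible inside the ball. Hence $\mathbb P(E(w)\cap E(w'))\le me^{-c/\alpha}\le1/5$, where we used $m\le C/\alpha^2$. This proves (6).

*Step 2: one scale.* Call $w$ *favourable* if $h(w)\le3/5$. Points outside the ball of radius $r$ are favourable.

From any point with $\delta/2\le\|z\|\le r$, Lemma A.4 leads in at most two steps to a point $w$ with $|\varphi_j(w)|\ge c\alpha^2\delta^2$. By (5) and (6), either $w$ or $T_jw$ is favourable. Thus a favourable point is visited within three steps with probability at least $p_{\min}^3$.

Now let $\delta\le\|z(0)\|\le r$ and $n=3\lceil3/p_{\min}^3\rceil$. By (3), $\|z(k)\|\ge\delta/2$ for $k\le n\wedge\tau$. A favourable point is therefore visited by time $n$ with probability at least $1-e^{-3}$. The strong Markov property gives

$$\mathbb P\big(\tau>\sigma\wedge(n+m\ell)\big)\le e^{-3}+3/5\le2/3 . \tag{7}$$

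*Step 3: iteration.* On the event in (7), the distance to $w^*$ at time $\sigma\wedge(n+m\ell)$ is at least $\delta^3/2\ge\delta^4$. We can therefore apply (7) successively with $\delta=\alpha^{4^t}$, $t=1,\dots,s$. These values are admissible because $4^s\le1/\alpha$. Attempt $t$ takes at most $C4^t\alpha^{-1}\log(1/\alpha)$ steps, and summing over $t$ completes the proof. ∎

In the next proposition, constants may depend arbitrarily on the environment and the rule.

**Proposition A.6.** *For all sufficiently small $\alpha$ and every initialisation,*

$$\mathbb P\big(w(k)\to w^*\text{ and }w(k)\ne w^*\text{ for all }k\big)=0 .$$

*Proof. Step 1: the relevant noise.* Put $M_{li}=\nabla\varphi_l(w^*)^\top x_i$. Taylor's theorem gives

$$\varphi_l(T_iw)-\varphi_l(w)=\alpha\varphi_i(w)\big(M_{li}+O(\|z\|)\big). \tag{8}$$

Let $\mathcal I_0=\{i:\Pi_+x_i\ne0\}$, and choose $\kappa$ so that (5) applies to all $i\in\mathcal I_0$. Let $\mathcal I$ be the smallest superset of $\mathcal I_0$ such that $l\in\mathcal I$ and $M_{li}\ne0$ imply $i\in\mathcal I$. With $|\cdot|$ the Euclidean norm, define

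$$f=(\varphi_i)_{i\in\mathcal I},\qquad N=|f|^2+\|z\|^4 .$$

Applying $\Pi_+$ to $\sum_ip_i\varphi_ix_i=Az+O(\|z\|^2)$ gives

$$\|\Pi_+z\|^2\le CN . \tag{9}$$

By (8), an input outside $\mathcal I$ changes $f$ by $O(\alpha\|z\|^2)$. Consequently,

$$|\Delta f|\le C\alpha\sqrt N,\qquad \mathbb E_k\Delta f=\alpha A_{\mathcal I}f+O(\alpha\|z\|^2), \tag{10}$$

where $A_{\mathcal I}$ is the principal submatrix of $MP$ indexed by $\mathcal I$. The matrix $MP$ is similar to $A$, and it is block triangular by the definition of $\mathcal I$. Hence $A_{\mathcal I}$ is hyperbolic. By Lyapunov's theorem, there is a symmetric $Q$ with $QA_{\mathcal I}+A_{\mathcal I}^\top Q\succeq2\mathbb I$.

From (10) and (3), for some constant $C_1$,

$$\begin{aligned}
\mathbb E_k\Delta(f^\top Qf)&\ge\alpha\big(|f|^2-C_1\|z\|^4-C\alpha N\big),\\
\mathbb E_k\Delta\|\Pi_-z\|^4&\le\alpha\big(-4\mu_*\|\Pi_-z\|^4+C(r+\alpha)\|z\|^4\big)\\
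&\le\alpha\big(-2\mu_*\|z\|^4+C(r+\alpha)N\big).
\end{aligned}$$

The last line uses $\|z\|^4\le2\|\Pi_-z\|^4+2\|\Pi_+z\|^4$ and $\|\Pi_+z\|^4\le Cr^2N$, which follows from (9). Set

$$J=c_0\Big(f^\top Qf-\frac{C_1+1}{2\mu_*}\|\Pi_-z\|^4\Big),$$

with $c_0>0$ so small that $|J|\le N$. For small $r$ and $\alpha$, we obtain $\mathbb E_k\Delta J\ge c_0\alpha N/2$. The increment bounds in (4) follow from (3) and (10). We use common constants $a,b$, and hence a common block length, for $(J,N)$ and $(K(v),\|v\|^2)$.

Steps 2 and 3 involve a deterministic number of updates that depends on $\alpha$ but not on the starting point. By (3), there is an $r_\alpha>0$ such that all trajectories in these steps stay in the ball of radius $r$ if $\|z(0)\|\le r_\alpha$. Assume $0<\|z(0)\|\le r_\alpha$, and write $N_0=N(0)>0$.

*Step 2: growth with constant probability.* We first show that some word of length at most $d$ leads to a point $\tilde w$ with

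$$|\varphi_i(\tilde w)|\ge c\alpha^d\sqrt{N_0}\quad\text{for some }i\in\mathcal I_0 . \tag{11}$$

If $\|z(0)\|^2\ge|f(0)|$, this follows from Lemma A.4.

Otherwise, $|\varphi_{i_0}|\ge c\sqrt{N_0}$ for some $i_0\in\mathcal I$. By the definition of $\mathcal I$, there is a path $i_0,\dots,i_n$ with $n<d$, $i_n\in\mathcal I_0$ and $M_{i_{t+1}i_t}\ne0$. For small $r$, (8) shows that $T_{i_t}$ changes $\varphi_{i_{t+1}}$ by at least $c\alpha|\varphi_{i_t}|$. Either before or after this update, $|\varphi_{i_{t+1}}|$ is at least half that amount. Applying or omitting each update accordingly proves (11).

Couple the trajectories started at $\tilde w$ and $T_i\tilde w$. By (5), their initial difference satisfies $K(v)\ge c\alpha^{2d+2}N_0$. After $m=\lceil C\log(1/\alpha)\rceil$ blocks,

$$\|\Pi_+v\|^2\ge K(v)\ge N_0/\alpha^2$$

with probability at least $1-me^{-c/\alpha}\ge1/2$. By (9), one of the trajectories then has $N\ge N_0/\alpha$. For at least one of the two starting points, this has probability at least $1/4$.

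Put $\nu=\inf\{k:N(k)\ge N_0/\alpha\}$ and $n_1=(m+1)\ell$. As $\ell\ge d+1$, the original trajectory satisfies

$$\mathbb P(\nu\le n_1)\ge p_{\min}^{d+1}/4 . \tag{12}$$

*Step 3: positive logarithmic drift.* Let $n_2=n_1+\lceil1/\alpha\rceil\ell$. Define the stopping time $\zeta$ to be $n_2$ if $\nu\le n_1$, and $n_1$ otherwise. Except with probability $C\alpha^{-1}e^{-c/\alpha}$, all blocks up to $n_2$ are good for $(J,N)$.

Suppose that they are all good and that $\nu\le n_1$. The block in which $\nu$ occurs starts with $N\ge N_0/(2\alpha)$. Therefore

$$J(n_1)\ge-N_0+\frac{\gamma N_0}{2\alpha}\ge N_0,\qquad N(n_2)\ge J(n_2)\ge(1+\gamma)^{1/\alpha}N_0 .$$

On every outcome, $\log N$ changes by at most $\log2$ per block. Together with (12), this gives

$$\mathbb E\log\frac{N(\zeta)}{N_0}\ge\frac c\alpha-C\log\frac1\alpha-\frac C{\alpha^2}e^{-c/\alpha}\ge1$$

for small $\alpha$, uniformly in the starting point.

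Repeat these rounds until one ends outside the ball of radius $r_\alpha$. Along the rounds, $\log N$ is bounded above and has bounded increments with drift at least one. Optional stopping shows that the expected number of rounds is finite. Thus the ball is left almost surely from every point other than $w^*$. The Markov property, applied at each deterministic time, proves the proposition. ∎

### A.3 Proofs for Subsection 2.1

*Proof of Theorem 2.2.* Distinct fixed points are at distance at least one, since some response differs by at least one. Choose a common radius $r\le1/(4B)$ for all $w_S$, and put $r_0=r\sqrt\varepsilon/2$. We exclude four events, each of probability at most $\varepsilon/4$.

First, by Lemma A.1(c), we may assume that $L(w(k))\le-1/(2B)$ for all $k$. Since $L(w)\ge-\|w\|^3/3$, the trajectory never comes within $r$ of $0$.

Second, let $Z$ count the times at which $\operatorname{dist}(w(k),\mathrm{Fix})\ge r_0$. Lemma A.1(b) and (d) give $\mathbb EZ\le C/(\alpha\varepsilon^4)$. By Markov's inequality, we may assume $Z\le C/(\alpha\varepsilon^5)$.

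Third, say that a *visit* starts when the trajectory comes within $r/2$ of a strict saddle, and lasts until its distance to that saddle exceeds $r$. Every visit starts at distance at least $\alpha^4$. Indeed, this distance is at least $r/2-C\alpha$ at a positive time, and at least $c\|\nabla L(w(0))\|$ at time $0$.

Steps have length at most $C\alpha$, so each completed visit contributes at least $c/\alpha$ to $Z$. Hence at most $n=\lceil C/\varepsilon^5\rceil$ visits start. Put $s=\lceil\log(4n/\varepsilon)/\log(3/2)\rceil$. Then $4^s\le(B/\varepsilon)^{O(1)}\le1/\alpha$ if the exponent in the theorem is large enough. By Proposition A.5 and a union bound, we may assume that each of the first $n$ visits lasts at most $C4^s\alpha^{-1}\log(1/\alpha)$ steps.

Until the trajectory comes within $r_0$ of a selective state, every time is counted by $Z$ or belongs to a visit. It therefore comes this close by time

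$$Z+Cn4^s\alpha^{-1}\log(1/\alpha)\le k_0 .$$

Fourth, apply Lemma A.2 at this entrance time. Its conclusion fails with probability at most $r_0^2/r^2=\varepsilon/4$, and otherwise gives the stated bound. ∎

*Proof of Theorem 2.4.* Enlarge $B$ if necessary so that $B\ge1/\mu$.

(a) By Lemma A.1(b), $D(w(k))\to0$ almost surely. Both the step lengths and the distance to the finite set $\mathrm{Fix}$ therefore tend to zero, so $w(k)$ converges to a fixed point. By Lemma A.1(a), it never hits one. Proposition A.6 then excludes all strict saddles.

For the rate, apply Lemma A.2 at the first entrance into the ball of radius $r/n$ around $w_i^*$. Convergence to $w_i^*$ without the stated rate has probability at most $1/n^2$ for every $n$, and hence probability zero.

(b) Let $\psi$ be the linear functional with $\psi(x_i)=1$ for all $i$. While $\|w\|\le1/2$,

$$\mathbb E_k\Delta\psi(w)=\alpha\theta(1-\bar y)\ge\alpha\theta/2 .$$

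As $\psi$ is bounded on $W$, the sum of $\theta(k)$ from any fixed time until the next exit from this ball has finite expectation. Thus $\sum_k\theta(k)<\infty$ almost surely on $\{w(k)\to0\}$.

Let $m(k)=\max_iy_i(k)$. When $m(k)>0$, every $\varphi_i$ is at least $-\theta(k)m(k)$. Since $0\le G_{li}\le1$, it follows that

$$m(k+1)\ge\big(1-\alpha\theta(k)\big)m(k).$$

We have $m(0)>0$ and $\alpha\theta(k)\le1/2$. Summability of $\theta(k)$ therefore implies $\inf_km(k)>0$, which is incompatible with $w(k)\to0$. ∎

### A.4 Proofs for Section 3

Let $p_i=1/d$. At $w_i^*$, the mean response $v$ satisfies $y_i=dv=v^q$. Put

$$\beta=|\partial_1\phi(0,v)|,\qquad \rho=\rho(v),\qquad b_i=\rho q\mathbf 1-(\rho+1)e_i .$$

Differentiating the identities $\phi(0,v)=\phi(v^q,v)=0$ shows that the Jacobian of $(\varphi_l)_l$ with respect to $y$ has row $i$ equal to $\beta\rho(e_i-q\mathbf 1)^\top$, and row $l\ne i$ equal to $-\beta e_l^\top$. The linearisation $A$ at $w_i^*$ thus satisfies

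$$XAX^{-1}=-\frac\beta d\big(G+Ge_ib_i^\top\big).$$

For $\operatorname{Re}s\ge0$, let $R(s)=s(s\mathbb I+G)^{-1}$. By the matrix determinant lemma, $\beta s/d$ is an eigenvalue of $A$ exactly when $s$ is a zero of

$$F_i(s)=1+b_i^\top(\mathbb I-R(s))e_i=\rho(q-1)-\rho q\,(R(s)\mathbf 1)_i+(\rho+1)R(s)_{ii}. \tag{13}$$

Note that $F_i(s)\to1$ as $|s|\to\infty$.

*Proof of Theorem 3.1.* By (13) and the intermediate value theorem, $A$ has a positive eigenvalue if, for some $s>0$, the matrix $R=R(s)$ satisfies

$$(R\mathbf 1)_i-\frac{1+1/\rho_0}{q}R_{ii}>1-\frac1q . \tag{14}$$

We arrange this for all $i$, using three values of $s$.

*Step 1: a singular Gram matrix.* Fix an integer $t\ge\max\{37,q\}$, and let $d=m+3t$ with $m$ large. Let $G_0$ be the Gram matrix of $m$ orthonormal vectors, called *leaves*, and $3t$ copies of their normalised sum, called *hubs*. Its kernel $\mathcal N$ is the orthogonal sum of the space of zero-sum vectors supported on the hubs and the line through the unit vector

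$$n=\omega\Big(\frac{\mathbf 1_{\rm leaves}}{\sqrt m}-\frac{\mathbf 1_{\rm hubs}}{3t}\Big),\qquad \omega=\sqrt{\frac{3t}{3t+1}} .$$

Every orthogonal projection $E$ onto a subspace of $\mathcal N$ therefore satisfies

$$E\mathbf 1=\omega(\sqrt m-1)En . \tag{15}$$

Split the hubs into three groups of size $t$. Let $u_1,u_2\in\mathcal N$ vanish on the leaves and take, on these groups, the values

$$\frac{(5,1,-6)}{\sqrt{13t}}\qquad\text{and}\qquad\frac{(5,-6,1)}{\sqrt{13t}},$$

respectively. Then $u_1^\top u_2=1$ and $\|u_1\|^2=\|u_2\|^2=62/13$. In particular, $n+u_1$ is orthogonal to $n-u_2$.

Let $E_1,E_2,E_3$ be the orthogonal projections onto the nested spaces

$$\operatorname{span}(n+u_1)\ \subset\ \mathcal N\cap(n-u_2)^\perp\ \subset\ \mathcal N .$$

Direct computation gives

$$E_1n=\frac{13n+13u_1}{75},\qquad E_2n=\frac{62n+13u_2}{75}.$$

Since $t\ge37$, we have $1/\sqrt{13t}>5/(3t)$. Hence $E_1n$ is positive on groups 1 and 2, and $E_2n$ is positive on groups 1 and 3. These entries do not depend on $m$, and diagonal entries of orthogonal projections are at most one. By (15), every hub satisfies (14) with $R=E_1$ or $R=E_2$ once $m$ is large.

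For a leaf $i$, we have $(E_3\mathbf 1)_i=\omega^2(1-1/\sqrt m)$ and $(E_3)_{ii}=\omega^2/m$. Since $\omega^2>1-1/q$, every leaf satisfies (14) with $R=E_3$ for large $m$. Fix such an $m$.

*Step 2: independent unit patterns.* For $\eta>0$, the matrix

$$G_\eta=G_0+\eta^2(E_3-E_2)+\eta^4(E_2-E_1)+\eta^6E_1$$

is positive definite. Its entries involving a hub are positive for small $\eta$, as they are in $G_0$. Vectors in $\mathcal N$ are constant on the leaves, so each of the three added projections has a constant nonnegative leaf block. This block is positive for $E_1$. Thus all entries of $G_\eta$ are positive.

Rescale to unit diagonal by setting $G=\Lambda G_\eta\Lambda$, where $\Lambda$ is diagonal and tends to $\mathbb I$ as $\eta\to0$. Then

$$R(s)=\Lambda^{-1}\,s(s\Lambda^{-2}+G_\eta)^{-1}\,\Lambda^{-1}.$$

Let $c_-$ and $c_+$ be the extreme eigenvalues of $\Lambda^{-2}$, both of which tend to one. In the positive semidefinite order, the middle factor lies between the matrices $s(c_\pm s\mathbb I+G_\eta)^{-1}$. The spectral decomposition of $G_\eta$ now gives

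$$R(\eta)\to E_3,\qquad R(\eta^3)\to E_2,\qquad R(\eta^5)\to E_1 .$$

For small $\eta$, every $i$ therefore satisfies (14) at one of these three values of $s$.

*Step 3: hyperbolicity.* Consider the product of all sums $\lambda+\lambda'$ of two eigenvalues of $G+Ge_ib_i^\top$, with repetition allowed, over all $i$. This is a polynomial in the off-diagonal entries of $G$. It is nonzero at $G=\mathbb I$, where the eigenvalues are $1$ and $\rho(q-1)$.

An arbitrarily small symmetric perturbation of the off-diagonal entries thus makes all $d$ linearisations hyperbolic. It preserves positive definiteness, positivity of the entries and (14). Taking $X=G^{1/2}$ proves (a).

*Step 4: the stochastic rule.* We verify (C) at $w_i^*$ with $j=i$. Let $\xi^\top$ be a left eigenvector of $G+Ge_ib_i^\top$ with negative eigenvalue. If $\xi^\top Ge_i=0$, this would also be an eigenvalue of $G$, which is impossible. Hence $\xi^\top Xx_i=\xi^\top Ge_i\ne0$. As $\xi^\top X$ is a left eigenvector of $A$ with positive eigenvalue, it vanishes on the range of $\Pi_-$. So $\Pi_+x_i\ne0$.

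Let $g=y_i-\bar y^{\,q}$. The mean value theorem gives $|\varphi_i|\ge c|g|$ near $w_i^*$. For every $l$, positivity of the overlaps gives

$$x_l^\top\nabla^2g\,x_l=-q(q-1)\,\bar y^{\,q-2}\big((G\mathbf 1)_l/d\big)^2\le-c$$

near $w_i^*$. Proposition A.6 now proves (b).

For $\phi(u,v)=u(u-v^2)$, each $T_i$ is a polynomial map whose Jacobian determinant equals one at the origin. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. The initialisations from which some word hits a selective state thus form a null set, which gives the last claim. ∎

*Proof of Theorem 3.2.* Let $\lambda_0$ be the common row sum of $G$. As $G$ has nonnegative entries, $\lambda_0$ is its largest eigenvalue. We have $(R(s)\mathbf 1)_i=s/(s+\lambda_0)$, while $R(s)_{ii}$ is a convex combination of terms $s/(s+\lambda)$ with $0<\lambda\le\lambda_0$.

For purely imaginary $s$, put $t=|s|^2/(|s|^2+\lambda_0^2)$. Then $\operatorname{Re}(R(s)\mathbf 1)_i=t\le\operatorname{Re}R(s)_{ii}$, and (13) gives

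$$\operatorname{Re}F_i(s)\ge\rho(q-1)(1-t)+t\ge\min\{\rho(q-1),1\}>0 .$$

The function $F_i$ is holomorphic near the closed right half-plane and tends to one at infinity. By the minimum principle for its real part, it has no zero there. All eigenvalues of $A$ therefore have negative real part. Lemma A.2 and equivalence of norms give the probability bound. ∎

## References

[1] E. L. Bienenstock, L. N. Cooper and P. W. Munro. Theory for the development of neuron selectivity: orientation specificity and binocular interaction in visual cortex. *Journal of Neuroscience* 2:32–48, 1982.

[2] N. Dexheimer, S. Gaudlitz and J. Schmidt-Hieber. Spike-timing-dependent Hebbian learning as noisy gradient descent. arXiv:2505.10272, 2025.

[3] N. Intrator and L. N. Cooper. Objective function formulation of the BCM theory of visual cortical plasticity: statistical connections, stability conditions. *Neural Networks* 5:3–17, 1992.

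[4] G. C. Castellani, N. Intrator, H. Shouval and L. N. Cooper. Solutions of the BCM learning rule in a network of lateral interacting nonlinear neurons. *Network: Computation in Neural Systems* 10, 1999.

[5] M. Lawlor and S. W. Zucker. Feedforward learning of mixture models. *NeurIPS*, 2014. See also arXiv:1410.8580.

[6] L. C. Udeigwe, P. W. Munro and G. B. Ermentrout. Emergent dynamical properties of the BCM learning rule. *Journal of Mathematical Neuroscience* 7:2, 2017.

[7] M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

[8] P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

[9] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18:698–712, 1990.

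[10] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[11] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[12] Z. Chen, Y. Li and J. Lu. On the global convergence of randomized coordinate gradient descent for nonconvex optimization. *SIAM Journal on Optimization* 33, 2023.

[13] Z. Chen, Y. Li and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

[14] J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[15] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

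[16] H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.
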